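# Sharp Thresholds for Spatial Filtering with Beta Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Common Spatial Patterns (CSP) filters maximize the symmetric Kullback-Leibler divergence between two classes. Their robust variant β-divCSP maximizes a sum of trial-wise beta divergences instead. We ask whether the two methods estimate the same filters, and we answer this question for trial noise that has no preferred direction. For β ≥ 1, every local maximizer of the expected objective is spanned by CSP filters from the ends of the spectrum, whatever the noise distribution. For every 0 < β < 1 this can fail even at the global maximizer, although it holds for noiseless trials and for Gaussian trials of moderate length. A second sharp threshold lies at β = 2. From this value on, if each class dominates in enough directions, the optimal filters all belong to one class, however strong the sources of the other. Finally, for Gaussian trials with D channels and n ≥ D samples, the estimator is strongly consistent when n > D − 1 + β and almost surely fails to converge otherwise.

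## 1 Introduction

CSP is a standard method of feature extraction in motor imagery Brain-Computer Interfaces [1]. It solves a generalized eigenvalue problem and keeps filters from both ends of the spectrum. Samek, Blythe, Müller and Kawanabe [2] proved that the leading CSP filters maximize the symmetric Kullback-Leibler (KL) divergence. To reduce the influence of artifacts, they replaced it by the beta divergence [3, 4], summed over pairs of trials. The resulting method, β-divCSP, is optimized by a gradient method, with β cross-validated between 0 and 5. It was developed further in [5, 6].

The optimality of generalized eigenvectors for Gaussian discrimination goes back at least to Kadota and Shepp [7]. It has since been established for alpha-beta log-det divergences [8] and for several f-divergences [9, 10]. These results concern one fixed pair of covariance matrices, and their criteria are additive over uncorrelated features or obey a data processing inequality. The beta divergence has neither property. The consistency statement sketched in [2, Theorem 2] does concern trial-wise sums, but only for KL divergence and trials of growing length. To our knowledge, the target of β-divCSP has not been identified, even without noise.

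In this work we identify it for a nonparametric class of trial noise. The first main tool is a differential identity which shows that the expected objective has no local maximum in the variance ratio of any single filter. The second is an inequality comparing a subspace that serves both classes with two subspaces that serve one class each.

Section 2 sets up the model and computes the expected objective. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Trial-Wise Divergences under Isotropic Noise

For β > 0 and densities $f=\mathcal N(0,C_1)$, $g=\mathcal N(0,C_2)$, the symmetric beta divergence is
$$\tilde D_\beta(C_1\|C_2)=\frac1\beta\int (f-g)(f^\beta-g^\beta)\,dx\ \ge 0 .$$
Let $\Sigma_c^i$ be the $D\times D$ covariance matrix of trial $i\le N$ in class $c\in\{1,2\}$, and let $1\le d<D$. The β-divCSP method maximizes
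$$\sum_{i=1}^N \tilde D_\beta(V^\top\Sigma_1^iV\,\|\,V^\top\Sigma_2^iV)\quad\text{subject to}\quad V^\top\hat\Sigma V=I_d, \tag{1}$$
where $\hat\Sigma=N^{-1}\sum_i(\Sigma_1^i+\Sigma_2^i)$. The constraint expresses the whitening step of [2].

### 2.1 Noise Model

Let $\Sigma_1,\Sigma_2$ be positive definite class covariances. We call the trial noise *isotropic* if
$$\Sigma_c^i=\Sigma_c^{1/2}\,\Xi_c^i\,\Sigma_c^{1/2}.$$
Here all $\Xi_c^i$ are independent, and $\Xi_c^i$ is distributed as a positive semidefinite matrix $\Xi_c$ with mean $I$. The law of $\Xi_c$ is invariant under orthogonal conjugation and may depend on the class.

The *noiseless* case is $\Xi_c=I$. For *Gaussian trials of length n*, the matrix $n\Xi_c$ is standard Wishart with $n$ degrees of freedom. The model also covers temporal correlation shared by all channels, heavy tails, randomly amplified or attenuated trials, and mixtures of these. In every case the class averages converge to $\Sigma_1$ and $\Sigma_2$, so the target of ordinary CSP does not depend on the noise.

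Both the model and problem (1) are equivariant under linear changes of coordinates. We therefore assume $\Sigma_1+\Sigma_2=I$. The CSP filters are then the eigenvectors of $\Sigma_1$, whose eigenvalues we denote by $0<\lambda_1\le\dots\le\lambda_D<1$. A *CSP subspace of type k* is spanned by orthonormal eigenvectors for the $k$ smallest and the $d-k$ largest eigenvalues.

### 2.2 Population Objective

For $V^\top V=I_d$ define
$$\mathcal L_\beta(V)=\mathbb E\,\tilde D_\beta(V^\top\Sigma_1^iV\,\|\,V^\top\Sigma_2^iV).$$
This is a function of the subspace spanned by $V$. Let $Z_c$ be the leading $d\times d$ block of $\Xi_c$. In statements about $\mathcal L_\beta$ we assume $m_c=\mathbb E|Z_c|^{-\beta/2}<\infty$, which makes it finite. Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $V^\top\Sigma_1V$, and put
$$\mu_j=1-\nu_j,\qquad t_j=\tfrac12\log(\nu_j/\mu_j).$$

**Lemma 1**: There are positive random variables $\sigma,\tilde\sigma$, whose laws depend only on β, $d$ and the noise, such that $\mathcal L_\beta(V)=\gamma F(t)$. Here $\gamma=\beta^{-1}(2\pi)^{-\beta d/2}(1+\beta)^{-d/2}$ and $F=p+q-r-s$, with
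$$p=m_1\prod_j\nu_j^{-\beta/2},\qquad r=p\,(1+\beta)^{d/2}\,\mathbb E\prod_j(1+\sigma e^{-2t_j})^{-1/2},$$
$$q=m_2\prod_j\mu_j^{-\beta/2},\qquad s=q\,(1+\beta)^{d/2}\,\mathbb E\prod_j(1+\tilde\sigma e^{2t_j})^{-1/2}.$$
In the noiseless case $\sigma=\tilde\sigma=\beta$. For Gaussian trials both are distributed as $\beta\chi^2_n/\chi^2_{n-d+1-\beta}$, with independent numerator and denominator.

**Proof**: See appendix.

Arbitrary isotropic matrix noise thus enters only through two constants and two scalar distributions. The function $F$ is smooth, symmetric and nonnegative on $\mathbb R^d$.

## 3 Solutions of Beta Divergence CSP

### 3.1 The Threshold β = 1

**Theorem 1**: Suppose that one of the following holds:

1. β ≥ 1 and the noise is isotropic;
2. 0 < β < 1 and the trials are noiseless, or Gaussian with $n\ge 3d+11$.

Then every local maximizer of $\mathcal L_\beta$ is a CSP subspace of some type $k\in\{0,\dots,d\}$.

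**Proof**: See appendix.

When the $\lambda_j$ are distinct there are therefore at most $d+1$ local maximizers, and one eigendecomposition gives all the candidates. The next result shows that the bound β ≥ 1 cannot be lowered.

**Theorem 2**:

(a) For every 0 < β < 1 there is an isotropic model with $D=2$ and $d=1$ in which no global maximizer of $\mathcal L_\beta$ is a CSP filter. The noise can be taken to be a scalar gain with finitely many positive values.

(b) Let $d=1$, $\lambda_1\le\frac12\le\lambda_D$ and $0<\varepsilon<1$. In both classes let $\Xi_c=\rho I/\mathbb E\rho$, where $\rho=3/\beta$ with probability ε and $\rho=1$ otherwise. Then any global maximizers $v_\beta$ of $\mathcal L_\beta$ satisfy
$$\frac{v_\beta^\top\Sigma_1v_\beta}{v_\beta^\top\Sigma_2v_\beta}\to1\qquad\text{as }\beta\to0 .$$

**Proof**: See appendix.

In part (b) the artifacts only amplify a fraction of the trials, and they leave the target of CSP unchanged. Yet they drive β-divCSP towards a filter with no class information.

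### 3.2 The Threshold β = 2

Theorem 1 does not say how the filters are divided between the two ends of the spectrum. For large β they are not divided at all.

**Theorem 3**: Suppose that $\lambda_1<\frac12<\lambda_D$ and $\lambda_d\le\frac12\le\lambda_{D-d+1}$. If β ≥ 2, then for every isotropic noise each global maximizer of $\mathcal L_\beta$ is a CSP subspace of type $0$ or $d$. For every 0 < β < 2 this conclusion fails in a noiseless model with $D=4$ and $d=2$.

**Proof**: See appendix.

The first assumption says that each class has a source of its own. The second says that each class has at least as much power as the other along $d$ CSP filters, and directions of equal power count for both. So for β ≥ 2 the method discards all sources of one class, even when only uninformative directions are available to replace them.

This effect comes from optimizing the filters jointly. In the deflation scheme of [5], each filter instead maximizes the one-dimensional objective on the orthogonal complement of the previous filters.

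**Corollary**: Suppose that both classes have the same noise law and that Theorem 1 applies with $d=1$. Then deflation applied to $\mathcal L_\beta$ returns the CSP filters in their usual order, that of decreasing $|\lambda_j-\frac12|$.

**Proof**: See appendix.

### 3.3 Convergence for Trials of Fixed Length

Let $\hat V_N$ be any subspace that globally maximizes (1), and let $\ell_1\le\dots\le\ell_D$ denote the eigenvalues of $\Xi_c$.

**Theorem 4**:

(a) If $\mathbb E(\ell_1\cdots\ell_d)^{-\beta/2}<\infty$ in both classes, then almost surely every limit point of $\hat V_N$ is a global maximizer of $\mathcal L_\beta$. For Gaussian trials this condition holds when $n>D-1+\beta$.

(b) For Gaussian trials with $D\le n\le D-1+\beta$, almost surely every direction of $\mathbb R^D$ lies in some limit point of $\hat V_N$. In particular, $\hat V_N$ does not converge.

**Proof**: See appendix.

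## 4 Examples

Consider noiseless trials with $d=2$ and spectrum $(\frac14,\frac12,\frac12,\frac34)$. Each class has one source with variance ratio 3, and two directions are uninformative. The table, computed from Lemma 1, gives the objective for both sources divided by the objective for one source and one uninformative direction.

| β | 0 (KL) | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| ratio | 2.00 | 1.78 | 1.34 | 0.70 | 0.17 |

The mechanism is easiest to see for weak sources. Expanding the noiseless $F$ at the origin gives, up to a positive factor,
$$2\sum_jt_j^2+\beta^2\Big(\sum_jt_j\Big)^2+O(|t|^4).$$
The second term rewards filters that favor the same class. Suppose that $k$ equally weak sources of one class have been selected. An uninformative direction is then preferred to a source of the same strength from the other class as soon as $k>\beta^{-2}+\frac12$. With the six filters used in [2], this can happen already at β = 0.5.

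## 5 Discussion

The parameter β changes both the weight given to outlying trials and the quantity being estimated. Among positive values, exactly those with β ≥ 1 guarantee CSP filters under all isotropic noise. Exactly those with β < 2 allow the optimum to serve both classes in the setting of Theorem 3. The candidate values used in [2] lie on both sides of both thresholds. When the classes have the same noise law, deflation with β ≥ 1 avoids both problems.

Our model does not include artifacts tied to a fixed electrode or the trace normalization used in the experiments of [2], so the results do not conflict with the gains reported there. Two questions remain open. We do not know whether $n\ge3d+11$ is needed in Theorem 1. Also, the example in Theorem 2(a) uses different noise laws in the two classes. With equal laws the threshold is positive by Theorem 2(b) and at most 1, but we have not determined it.

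## Appendix

### Proof of Lemma 1

Choose the basis of the subspace so that $V^\top\Sigma_1V=A=\mathrm{diag}(\nu)$, and put $B=\mathrm{diag}(\mu)$. The matrix $\Sigma_1^{1/2}VA^{-1/2}$ has orthonormal columns, and likewise for class 2. By invariance, the projected trial covariances are distributed as $A^{1/2}Z_1A^{1/2}$ and $B^{1/2}Z_2B^{1/2}$. Let $f,g$ be the corresponding independent random densities. Gaussian integration gives $\mathbb E\int f^{\beta+1}=\beta\gamma p$ and $\mathbb E\int g^{\beta+1}=\beta\gamma q$.

For fixed $y$, the pair $(|Z_1|,\,y^\top Z_1^{-1}y)$ has the law of $(|Z_1|,\,|y|^2(Z_1^{-1})_{dd})$. Hence
$$\mathbb E f(x)^\beta=(2\pi)^{-\beta d/2}\,p\;\mathbb E\exp\!\big(-\beta\,x^\top A^{-1}x/(2\xi_1)\big),$$
where $\xi_1$ has the law of $1/(Z_1^{-1})_{dd}$ after reweighting by $|Z_1|^{-\beta/2}/m_1$.

Similarly, $\mathbb Eg$ has characteristic function $\mathbb E\exp(-\xi_2\,y^\top By/2)$ with $\xi_2=(Z_2)_{11}$. It is therefore the mixture of the densities $\mathcal N(0,\xi_2B)$. Integrating $\mathbb Ef^\beta$ against this mixture gives $\mathbb E\int f^\beta g=\beta\gamma r$, where $\sigma=\beta\xi_2/\xi_1$ with $\xi_1,\xi_2$ independent. Exchanging the classes gives $s$.

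For Gaussian trials, $n\xi_2\sim\chi_n^2$. By Bartlett's decomposition, $|nZ_1|$ is a product of independent chi-square variables, the last of which is $n/(Z_1^{-1})_{dd}\sim\chi^2_{n-d+1}$. The reweighting lowers its degrees of freedom by β. ∎

### Proof of Theorem 1

We first prove that for every coordinate $i$ and at every point,
$$\partial_iF=0\quad\Longrightarrow\quad\partial_i^2F>0. \tag{2}$$

**Step 1: a differential identity.** Write $t,\nu,\mu$ for $t_i,\nu_i,\mu_i$, and let primes denote derivatives in $t_i$. Put
$$w=\frac{\sigma e^{-2t}}{1+\sigma e^{-2t}},\qquad \tilde w=\frac{\tilde\sigma e^{2t}}{1+\tilde\sigma e^{2t}}.$$
For functions of $w$, let $\langle\cdot\rangle$ denote the mean after reweighting the law of σ by the product in the definition of $r$. For functions of $\tilde w$, use the product in $s$. Since $w,\tilde w\in(0,1)$, we may differentiate under the expectations. From $\nu'=2\nu\mu$ and $w'=-2w(1-w)$ we get
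$$p'=-\beta\mu p,\qquad p''=(\beta^2\mu^2+2\beta\nu\mu)p,$$
$$r'=r\langle w-\beta\mu\rangle,\qquad r''=r\big\langle(w-\beta\mu)^2-2w(1-w)+2\beta\nu\mu\big\rangle .$$
Define $Th=h''+\beta(\mu-\nu)h'$. Then
$$Tp=\beta(\beta+2)\nu\mu\,p,\qquad Tr=\beta(\beta+2)\nu\mu\,r-r\langle w(\beta+2-3w)\rangle .$$
The operator $T$ is invariant under $t\mapsto-t$, so the same formulas hold for $q$ and $s$ with $\tilde w$ in place of $w$. Thus
$$TF=\beta(\beta+2)\nu\mu\,F+r\langle w(\beta+2-3w)\rangle+s\langle\tilde w(\beta+2-3\tilde w)\rangle. \tag{3}$$
For β ≥ 1 the right side is positive, because $F\ge0$ and $0<w,\tilde w<1$. This proves (2) in case 1.

**Step 2: the case β < 1.** After exchanging the classes if necessary, assume $\nu\le\frac12$. Put $\omega=\langle w\rangle$. We have
$$F'=\beta\nu F-\beta(p-r)-r\omega+s\langle\tilde w\rangle,\qquad \big(\log\tfrac rp\big)''=3\langle w^2\rangle-2\omega-\omega^2.$$
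Combining these with (3) gives
$$TF-\omega F'=\beta\nu\big((\beta+2)\mu-\omega\big)F+\beta\omega p-r\big(\log\tfrac rp\big)''+s\langle\tilde w(\beta+2-\omega-3\tilde w)\rangle. \tag{4}$$
The first term is nonnegative because $\mu\ge\frac12$, and the second is positive.

For the third term we use Prékopa's theorem that marginals of log-concave functions are log-concave [11]. The variable $\log\sigma$ is constant or has a log-concave density, since the logarithm of a chi-square variable has one. The function $\prod_j(1+e^{y-2t_j})^{-1/2}$ is jointly log-concave in $(y,t_1,\dots,t_d)$. Hence $r/p$ is log-concave and the third term is nonnegative.

For the fourth term it suffices to show $\langle\tilde w^2\rangle/\langle\tilde w\rangle\le(1+\beta)/3$. This ratio is the mean of $\tilde w$ after the law of $\tilde\sigma$ is reweighted by $\tilde\sigma$ times a decreasing function of $\tilde\sigma$. Since $t\le0$, we have $\tilde w\le\tilde\sigma/(1+\tilde\sigma)$, and this bound is increasing and concave in $\tilde\sigma$. Removing the decreasing weight can only increase its mean. Jensen's inequality then gives
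$$\frac{\langle\tilde w^2\rangle}{\langle\tilde w\rangle}\le\frac m{1+m},\qquad m=\frac{\mathbb E\tilde\sigma^2}{\mathbb E\tilde\sigma}.$$
In the noiseless case $m=\beta$. For Gaussian trials with $n\ge3d+11$,
$$m=\beta\,\frac{n+2}{n-d-3-\beta}\le1.8\,\beta .$$
The required bound is equivalent to $m(2-\beta)\le1+\beta$. It holds because $1.8\beta^2-2.6\beta+1$ has negative discriminant. So (4) is positive, and (2) follows.

**Step 3: from coordinates to subspaces.** Property (2) also holds in the coordinates $\nu_j$, which we now use. Let $V=[v_1,\dots,v_d]$ be a local maximizer with $V^\top\Sigma_1V$ diagonal.

Suppose that its span is not invariant under $\Sigma_1$. Then there is a unit vector $z\perp V$ for which the numbers $a_j=z^\top\Sigma_1v_j$ are not all zero. Rotate the basis within each eigenspace of $V^\top\Sigma_1V$ so that at most one $a_j$ per eigenspace is nonzero. The values $\nu_j$ with $j\in J=\{j:a_j\ne0\}$ are then distinct.

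For $i\in J$, replace $v_i$ by $v_i\cos\phi+z\sin\phi$. Only the $J\times J$ block of $V^\top\Sigma_1V$ changes. By perturbation of simple eigenvalues, $\nu_i$ moves by $2\phi a_i+O(\phi^2)$, and the other eigenvalues of this block move by $O(\phi^2)$. Stationarity gives $\partial_iF=0$ for every $i\in J$. The change in $F$ is therefore $2\phi^2a_i^2\partial_i^2F+O(\phi^3)$. By (2) this is positive for small $\phi\ne0$, a contradiction.

Thus all $v_j$ are eigenvectors of $\Sigma_1$. Rotating $v_i$ towards an eigenvector orthogonal to $V$ moves $\nu_i$ towards the corresponding eigenvalue and fixes the other $\nu_j$. If there were unused eigenvalues strictly on both sides of $\nu_i$, then $F$ would have a local maximum in its $i$th coordinate, contrary to (2). Each $\nu_i$ is therefore at most all unused eigenvalues or at least all of them, so $V$ spans a CSP subspace. ∎

### Proof of the Corollary

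With equal noise laws and $d=1$, the function $F$ is even. By (2) its only critical point is a minimum at $0$, so $F$ increases strictly with $|\nu-\frac12|$. Each deflation step therefore selects a remaining eigenvector whose eigenvalue is farthest from $\frac12$. ∎

### Proof of Theorem 2

For $d=1$ and $\Xi_c=\rho_cI$ we have $F=\mathbb E\,\varphi(\rho_1\nu,\rho_2\mu)$, where $K=\sqrt{1+\beta}$ and
$$\varphi(a,b)=a^{-\beta/2}\big[1-K(1+\beta b/a)^{-1/2}\big]+b^{-\beta/2}\big[1-K(1+\beta a/b)^{-1/2}\big].$$

(a) Put $\pi_1=(1-1/K)/2$ and $\pi_0=(1+\eta)/K$, with $\eta>0$ small enough that $\pi_2=1-\pi_0-\pi_1>0$. Let $\rho_1=1$. Let $\rho_2$ equal $\delta h$ with probability $\pi_0$ and $\delta$ with probability $\pi_1$. Its third value is chosen so that $\mathbb E\rho_2=1$. For $\nu=\delta z$ and $\delta\to0$,
$$\delta^{\beta/2}F\to\pi_0\varphi(z,h)+\pi_1\varphi(z,1)+\pi_2z^{-\beta/2}.$$
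Subtract the constant $\pi_0h^{-\beta/2}+\pi_1$ and let $h\to0$. Because β < 1, the term $h^{(1-\beta)/2}(h+\beta z)^{-1/2}$ vanishes. The limit is
$$H(z)=-\eta z^{-\beta/2}-\pi_1K\,G(z),\qquad G(z)=z^{(1-\beta)/2}(z+\beta)^{-1/2}+(1+\beta z)^{-1/2}.$$
Since $G'(0+)=+\infty$, there are $0<z_2<z_3$ with $G(z_2)<G(z_3)$. Fix η so small that $H(z_2)>H(z_3)$. Since $H(0+)=-\infty$, there is $z_1\in(0,z_2)$ with $H(z_2)>H(z_1)$.

Choose first $h$ and then δ so small that both inequalities hold for $F$. Take $\Sigma_1=\mathrm{diag}(\delta z_1,\delta z_3)$ and $\Sigma_2=I-\Sigma_1$. A unit vector with $\nu=\delta z_2$ then has a larger objective than both CSP filters.

(b) As β → 0, both normalized gains raised to the power $-\beta/2$ tend to 1. Summing over the four pairs of gains shows that, uniformly for $\nu\in[\lambda_1,\lambda_D]$,
$$F\to\varepsilon(1-\varepsilon)(2-\psi),\qquad \psi=(1+3\mu/\nu)^{-1/2}+(1+3\nu/\mu)^{-1/2}.$$
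Let $y$ be the product of the two summands of ψ. Then $0<y\le\frac14$, with equality only at $\nu=\frac12$, and $\psi^2=1+2y(1-4y)$. The limit is thus uniquely maximized at $\nu=\frac12$, and the claim follows from uniform convergence. ∎

### Proof of Theorem 3

For $0<\theta<1$ put
$$P(t)=\prod_j(1+\tanh t_j)^{-\beta/2},\qquad R_\theta(t)=P(t)\prod_j(1-\theta+\theta e^{-2t_j})^{-1/2}.$$
By Lemma 1, $p$ and $q$ are positive multiples of $P(t)$ and $P(-t)$. Likewise, $r$ and $s$ are positive mixtures of $R_\theta(t)$ and $R_\theta(-t)$, with weights that do not depend on $t$. Both $P$ and $R_\theta$ turn sums of vectors with disjoint supports into products.

Let β ≥ 2. Let $z\ne0$ have all entries nonnegative or all entries nonpositive, and put $S=\sum_jz_j$. Then
$$\prod_j(1-\theta+\theta e^{-2z_j})^{1/2}\le(1-\theta+\theta e^{-2S})^{1/2}<1+\tfrac\theta2(e^{-2S}-1)\le1+\tfrac\theta\beta(e^{-\beta S}-1).$$
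The first step iterates $(1-\theta+\theta a)(1-\theta+\theta b)\le1-\theta+\theta ab$, which holds when $(a-1)(b-1)\ge0$. The last step holds because $(e^{-uS}-1)/u$ increases with $u>0$. Since $e^{-\beta S}=P(z)/P(-z)$, we obtain
$$\frac1{R_\theta(z)}<\frac{1-\theta/\beta}{P(z)}+\frac{\theta/\beta}{P(-z)}. \tag{5}$$

Now let $t=x+y$, where $x\ge0$ and $y\le0$ are nonzero and have disjoint supports. As $P(x)<P(-x)$ and $P(y)>P(-y)$, the system
$$\frac{\kappa_1}{P(y)}+\frac{\kappa_2}{P(x)}=1,\qquad\frac{\kappa_1}{P(-y)}+\frac{\kappa_2}{P(-x)}=1 \tag{6}$$
has a solution with $\kappa_1,\kappa_2>0$.

For $z\in\{x,y\}$, expanding the products gives $\prod_j(1+\tanh z_j)+\prod_j(1-\tanh z_j)\ge2$. By convexity of $u^{\beta/2}$, it follows that $1/P(z)+1/P(-z)\ge2$. Adding the equations (6) therefore yields $\kappa_1+\kappa_2\le1$.

By (5) and (6), $\kappa_1/R_\theta(\pm y)+\kappa_2/R_\theta(\pm x)<1$. Clearing denominators here and in (6) gives
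$$P(\pm t)=\kappa_1P(\pm x)+\kappa_2P(\pm y),\qquad R_\theta(\pm t)>\kappa_1R_\theta(\pm x)+\kappa_2R_\theta(\pm y).$$
Since $F\ge0$, we conclude that
$$F(x+y)<\kappa_1F(x)+\kappa_2F(y)\le\max\{F(x),F(y)\}. \tag{7}$$

By Theorem 1, a global maximizer is a CSP subspace of some type $k$. If $0<k<d$, it uses both $\lambda_1$ and $\lambda_D$, so its vector $t$ splits as $x+y$ above. Suppose that $j$ of its eigenvalues lie below $\frac12$. By assumption, at least $j$ unused eigenvalues are at least $\frac12$. Rotate each of these $j$ filters towards a different such eigenvector until its class 1 variance is $\frac12$. The projected matrix stays diagonal, so the new subspace attains $F(x)$. In the same way $F(y)$ is attained. This contradicts (7).

For 0 < β < 2, take noiseless trials with spectrum $(\lambda,\frac12,\frac12,1-\lambda)$ and $d=2$. Let $\lambda\to0$, so that $u=\frac12\log\frac{1-\lambda}\lambda\to\infty$. With $R=R_{\beta/(1+\beta)}$, the objective of type 1 divided by that of type 0 or 2 is
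$$\frac{2P(u)P(-u)-2R(u)R(-u)}{P(u)+P(-u)-R(u)-R(-u)}.$$
Here $P(u)\to2^{-\beta/2}$, $P(-u)\to\infty$, $R(u)$ is bounded and $R(-u)/P(-u)\to0$. The ratio tends to $2^{1-\beta/2}>1$. ∎

### Proof of Theorem 4

For $U^\top U=I_d$ let $h_i(U)=\tilde D_\beta(U^\top\Sigma_1^iU\|U^\top\Sigma_2^iU)$. By a change of variables, objective (1) on the span of $U$ equals
$$|U^\top\hat\Sigma U|^{\beta/2}\sum_{i\le N}h_i(U).$$
The prefactor tends to 1 almost surely, uniformly in $U$. Write $e(\Xi)=(\ell_1\cdots\ell_d)^{-\beta/2}$. Dropping the cross terms of the divergence and using Cauchy interlacing gives
$$M_i:=\max_Uh_i(U)\le C\big(e(\Xi_1^i)+e(\Xi_2^i)\big).$$

(a) The $h_i$ are independent, identically distributed continuous functions on a compact space, with integrable supremum. By the uniform strong law [12], their averages converge uniformly to $\mathcal L_\beta$. This proves the first claim.

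For Gaussian trials with $n\ge D$, the ordered eigenvalues have density proportional to
$$\prod_j\ell_j^{(n-D-1)/2}e^{-n\ell_j/2}\prod_{j<k}(\ell_k-\ell_j).$$
Bound $\ell_k-\ell_j$ by $\ell_k$ and integrate over $\ell_1<x^{-2/\beta}/(\ell_2\cdots\ell_d)$. Each remaining $\ell_k$ then has exponent at least $k-2\ge0$. Hence
$$\mathbb P(e(\Xi)>x)\le Cx^{-\alpha},\qquad\alpha=(n-D+1)/\beta. \tag{8}$$
If $n>D-1+\beta$, then α > 1 and $e(\Xi)$ is integrable.

(b) Now α ≤ 1. Put $T_N=M_1+\dots+M_N$, which tends to infinity. By (8), for $x\ge2$,
$$\mathbb P(T_N>x)\le N\,\mathbb E\min(M_1,x)/x\le CNx^{-\alpha}\log x .$$
So $T_N^\alpha/(N\log N)$ is bounded in probability. For any event $E$ of positive probability, it follows that $\mathbb E[T_N^{-\alpha}1_E]\ge c_E/(N\log N)$ for large $N$, with $c_E>0$. The series $\sum_NT_N^{-\alpha}$ therefore cannot be bounded on such an event, so it diverges almost surely.

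Fix a unit vector $u$ and $\eta>0$. For a given pair of trials, let $z$ be the eigenvector of $\Xi_1$ for $\ell_1$, and let $v$ be the unit vector along $\Sigma_1^{-1/2}z$. Let $E(x)$ be the event that:

- $\ell_1(\Xi_1)\le x^{-2/\beta}$;
- all other eigenvalues of $\Xi_1$ and all eigenvalues of $\Xi_2$ lie in $[1,2]$;
- $v$ lies within η of $\pm u$.

The direction of $z$ is uniform and independent of the eigenvalues. The density above thus gives $\mathbb P(E(x))\ge c_\eta x^{-\alpha}$ for large $x$. On this event two bounds hold.

First, if the span of $U$ contains $v$, then $\int f^{\beta+1}$ is at least a constant times $x$, while $\int g^{\beta+1}$ is bounded. Hölder's inequality, with norms in $L^{\beta+1}$, gives
$$\beta h(U)\ge(\|f\|-\|g\|)(\|f\|^\beta-\|g\|^\beta).$$
Hence $h(U)\ge c_0x$ for large $x$, with a constant $c_0>0$.

Second, if $v$ has distance at least η from the span, then every unit vector $y$ in the span satisfies
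$$y^\top\Sigma_1^{1/2}\Xi_1\Sigma_1^{1/2}y\ge\min_a|\Sigma_1^{1/2}(y-av)|^2\ge\lambda_1\eta^2.$$
Hence $h(U)\le C_\eta$.

Since $\sum_N T_N^{-\alpha}=\infty$, Lévy's conditional Borel-Cantelli lemma [13] shows that trial $N$ satisfies $E(4T_{N-1}/c_0)$ infinitely often. For large such $N$, subspaces containing $v$ have $\sum_ih_i\ge4T_{N-1}$, while those at distance at least η from $v$ have $\sum_ih_i\le2T_{N-1}$. Thus $\hat V_N$ passes within $2\eta$ of $u$ infinitely often. Let $u$ range over a countable dense set and let $\eta\to0$ along a sequence. Compactness then gives the claim. ∎

## References

[1] B. Blankertz, R. Tomioka, S. Lemm, M. Kawanabe, K.-R. Müller. Optimizing spatial filters for robust EEG single-trial analysis. *IEEE Signal Processing Magazine* 25, 2008.

[2] W. Samek, D. Blythe, K.-R. Müller, M. Kawanabe. Robust spatial filtering with beta divergence. *NIPS* 26, 1007–1015, 2013.

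[3] A. Basu, I. Harris, N. Hjort, M. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 1998.

[4] S. Eguchi, Y. Kano. Robustifying maximum likelihood estimation. Technical report, Institute of Statistical Mathematics, 2001.

[5] W. Samek, M. Kawanabe, K.-R. Müller. Divergence-based framework for common spatial patterns algorithms. *IEEE Reviews in Biomedical Engineering* 7, 50–72, 2014.

[6] S. Brandl, K.-R. Müller, W. Samek. Robust common spatial patterns based on Bhattacharyya distance and Gamma divergence. *3rd International Winter Conference on Brain-Computer Interface*, 2015.

[7] T. Kadota, L. Shepp. On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Transactions on Information Theory* 13, 1967.

[8] D. Thiyam, S. Cruces, J. Olias, A. Cichocki. Optimization of alpha-beta log-det divergences and their application in the spatial filtering of two class motor imagery movements. *Entropy* 19, 89, 2017.

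[9] A. Dwivedi, S. Wang, A. Tajer. Discriminant analysis under f-divergence measures. *Entropy* 24, 188, 2022.

[10] B. Chen, J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.

[11] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.

[12] R. Jennrich. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 40, 1969.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
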